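\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\renewcommand{\Re}{\operatorname{Re}}

\title{Policy-Gradient Algorithms Can Follow Arbitrary Dynamics\\ in Linear Quadratic Games with a Unique Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

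\begin{document}
\maketitle

\begin{abstract}
We show that policy-gradient in two-player linear quadratic games can reproduce the dynamics of any smooth vector field on a trapping region, up to one additional phase variable and an arbitrarily small $C^r$ error. The games have positive definite costs, identity initial covariance, and exactly one Nash equilibrium in linear feedback policies. For every sufficiently small step size, almost every initialization near the equilibrium enters the region carrying the prescribed dynamics, and the time average of its iterates stays away from the equilibrium. In particular, attracting limit cycles and chaos occur in open sets of games. We also give an explicit symmetric game, with a two-dimensional state and a unique equilibrium, in which policy-gradient fails to converge from almost every stabilizing initialization for every pair of constant step sizes. None of the proofs relies on numerical computation.
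\end{abstract}

\section{Introduction}

Linear quadratic (LQ) problems are a standard test for reinforcement learning with continuous states and actions. With one agent, policy-gradient finds the optimal controller even though the cost is not convex \citep{fazel}. Variants of the method also converge in zero-sum LQ games \citep{zhang} and in finite-horizon general-sum games with enough noise \citep{hambly}.

For infinite-horizon general-sum games, \citet{mazumdar} proved a conditional negative result. If a Nash equilibrium is a strict saddle of the gradient dynamics, then for small step sizes almost no initialization in a neighborhood converges to it. They found such games by numerical search, and their simulations showed limit cycles whose time averages differ from the equilibrium. Recently, \citet{thommes} derived the Jacobian of the dynamics in closed form, gave criteria for local convergence, and showed that learning can destabilize the closed loop. They also showed numerically that cycles can arise through Hopf bifurcations. These works leave open what the players can do after they move away from an equilibrium, and whether uniqueness of the equilibrium, or a good choice of step sizes, restricts the possibilities.

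\paragraph{Contributions.} Our main result, Theorem~\ref{thm:main}, replaces conditional avoidance with a description of where the players go, and shows that this behavior can be prescribed. Given a smooth vector field with a trapping region, we build a two-player game with a unique Nash equilibrium in which almost every run started near the equilibrium ends up following that vector field, up to a phase and a small error. The approximation holds in $C^r$ on a full-dimensional set of policies. It holds for all small step sizes, and it survives perturbation of the game. We deduce the existence of attracting cycles with non-Nash time averages, and of games in which almost every nearby run has a positive Lyapunov exponent. To our knowledge, cycles in this setting had only been established numerically, and chaos had not been established.

Our second result, Theorem~\ref{thm:example}, is an explicit game of the same size as the numerical examples of \citet{mazumdar}. In it, non-convergence is global and holds for all pairs of step sizes. Thus separating the players' time scales by any fixed factor does not help.

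Universality results are known for other learning dynamics. The closest is due to \citet{andrade}, who approximate arbitrary systems by replicator dynamics in matrix games. Realizing prescribed vector fields inside a restricted class of equations is an older theme \citep{polacik}, and comparing a rescaled iterate with a prescribed map follows \citet{turaev}. Our use of quadratic ``gates'' is in the spirit of \citet{tao}. We also use classical averaging and fast--slow estimates \citep{sanders}, and the null-set argument from saddle avoidance \citep{lee,musat}. What is specific to this paper is a class of LQ games that is rigid enough to have one equilibrium and flexible enough to contain all of these dynamics.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:landscape} introduces the class of games and proves uniqueness of the equilibrium. Section~\ref{sec:avoid} proves global avoidance and gives the explicit example. Section~\ref{sec:universal} contains the main theorem and its consequences, and Section~\ref{sec:discussion} discusses their scope. Auxiliary results are proved in the appendices.

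\section{Preliminaries}
\label{sec:prelim}

Two players control the system
\[
z(t+1)=Az(t)+B_1u_1(t)+B_2u_2(t),\qquad z(t)\in\R^m,\qquad \Sigma_0=\mathbb E[z(0)z(0)^T].
\]
Player $i$ uses a linear policy $u_i(t)=-K_iz(t)$ and pays
\[
f_i(K)=\mathbb E\sum_{t\ge0}\big(z(t)^TQ_iz(t)+u_i(t)^TR_iu_i(t)\big),\qquad K=(K_1,K_2).
\]
All of our games satisfy the hypotheses used by \citet{mazumdar}.

\begin{assumption}\label{ass}
The matrices $Q_i$, $R_i$ and $\Sigma_0$ are positive definite, and $(A,B_i)$ is stabilizable for some $i$.
\end{assumption}

\begin{definition}
A pair $K^*$ is a \emph{Nash equilibrium} if neither player can lower their cost by changing their own matrix $K_i$.
\end{definition}

Let $\bar A=A-B_1K_1-B_2K_2$, and let $\mc S$ be the open set of $K$ for which $\bar A$ has spectral radius less than one. The costs are finite exactly on $\mc S$. There the players' gradients $\omega=(D_1f_1,D_2f_2)$ are
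\begin{equation}\label{eq:grad}
D_if_i=2(R_iK_i-B_i^TP_i\bar A)\Sigma_K,
\end{equation}
where
\begin{equation}\label{eq:lyap}
P_i=Q_i+K_i^TR_iK_i+\bar A^TP_i\bar A,\qquad \Sigma_K=\Sigma_0+\bar A\Sigma_K\bar A^T.
\end{equation}
In particular, $\omega$ is a rational function of $K$ and of the data of the game. Under Assumption~\ref{ass}, a point $K\in\mc S$ is a Nash equilibrium if and only if $\omega(K)=0$ \citep[Section 3]{mazumdar}.

Policy-gradient with step sizes $\gamma_1,\gamma_2>0$ is the iteration
\[
K^{(k+1)}=g_\Gamma(K^{(k)}),\qquad g_\Gamma(K)=K-\Gamma\omega(K),\qquad \Gamma=\diag(\gamma_1I,\gamma_2I).
\]
We write $g_\gamma$ when $\gamma_1=\gamma_2=\gamma$. A run \emph{converges} if it stays in $\mc S$ and has a limit, possibly on the boundary of $\mc S$. The \emph{gradient flow} is $\dot K=-\omega(K)$. ``Almost every'' refers to Lebesgue measure.

\section{Analyzing the Optimization Landscape of Tracking Games}
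\label{sec:landscape}

In the following games the last state coordinate is a decaying reference signal. The players have identical actuators on the other $\nu=m-1$ coordinates. We write $\one\in\R^\nu$ for the vector of ones.

\begin{definition}
Let $B\in\R^{\nu\times\nu}$ be invertible, let $S_1,S_2\in\R^{\nu\times\nu}$ be positive definite, and let $c_1,c_2\in\R^\nu$. Put $q_i=-2(c_i+S_i\one)$. The associated \emph{tracking game} has $\Sigma_0=I$ and
\[
A=\bmat{0&\one-c_1-c_2\\0&1/2},\quad B_i=\bmat{B\\0},\quad R_i=B^TB,\quad
Q_i=\bmat{S_i&q_i\\q_i^T&1+q_i^TS_i^{-1}q_i}.
\]
\end{definition}

Assumption~\ref{ass} holds, since $A$ is stable and $Q_i$ has Schur complement $1$. We use the affine coordinates
\[
Z_i=[Y_i,\ \kappa_i]=-BK_i-[0,\ c_i],\qquad Y_i\in\R^{\nu\times\nu},\quad\kappa_i\in\R^\nu.
\]
Write $Y=Y_1+Y_2$, $\kappa=\kappa_1+\kappa_2$ and $G=2BB^T$. The subscript $-i$ denotes the other player.

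\begin{proposition}\label{prop:formula}
In a tracking game the policy-gradient update is $Z_i\mapsto Z_i-\gamma_iGE_i\Sigma_K$, where
\begin{align}
E_i&=[\,Y_i+\Pi_iY,\ \ \kappa_i+h_i\,],\label{eq:E}\\
\Pi_i&=S_i+Y_i^TY_i+Y^T\Pi_iY,\label{eq:Pi}\\
h_i&=\Pi_i\kappa+(\Pi_i-S_i)\one+\tfrac12\big(Y_i^T\kappa_i-Y_{-i}^Tc_i+Y^Th_i\big).\label{eq:h}
\end{align}
At $Z_1=Z_2=0$ we have $\Sigma_K=\Lambda:=I+\frac43bb^T$, where $b=(\one^T,\frac12)^T$.
\end{proposition}

\begin{proof}
The closed-loop matrix is $\bar A=\left[\begin{smallmatrix}Y&\one+\kappa\\0&1/2\end{smallmatrix}\right]$. Let $[\Pi_i,\ p_i]$ be the first $\nu$ rows of $P_i$, and put $h_i=c_i+\Pi_i(\one+\kappa)+p_i/2$. Then \eqref{eq:grad} reads $D_if_i=-2B^TE_i\Sigma_K$, which gives the update. The first $\nu$ rows of the equation for $P_i$ give \eqref{eq:Pi} and
\[
p_i=q_i+Y_i^T(c_i+\kappa_i)+Y^T(h_i-c_i).
\]
Substituting this in the definition of $h_i$ gives \eqref{eq:h}. Finally, the last diagonal entry of $\Sigma_K$ is always $4/3$, and $\bar A=[0,\ b]$ at $Z_1=Z_2=0$.
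\end{proof}

\begin{theorem}\label{thm:unique}
A tracking game has exactly one Nash equilibrium $K^*$, given by $Z_1=Z_2=0$. Every convergent run of policy-gradient converges to $K^*$.
\end{theorem}

\begin{proof}
Either player can obtain a finite cost by choosing $Y_i=-Y_{-i}$. Hence all equilibria lie in $\mc S$, and they are the solutions of $E_1=E_2=0$ there. Adding the first blocks in \eqref{eq:E} gives $(I+\Pi_1+\Pi_2)Y=0$. As $\Pi_i\succ0$, we get $Y=0$ and then $Y_i=0$. Now $h_i=S_i\kappa$, and the same argument applied to the last columns gives $\kappa=0$ and $\kappa_i=0$. Conversely, $Z_1=Z_2=0$ is stabilizing and has $E_i=0$.

Along a convergent run the increments tend to zero. Since $\Sigma_K\succeq I$, this gives $E_i\to0$. Since $\|(I+\Pi_1+\Pi_2)^{-1}\|\le1$, it follows that $Y\to0$. The limit therefore lies in $\mc S$ and is a zero of $\omega$.
\end{proof}

\section{Sufficient Conditions for Avoiding Nash at Every Step Size}
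\label{sec:avoid}

For large step sizes $g_\Gamma$ need not be a diffeomorphism, even near the equilibrium. The following substitute is proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:nonsingular}
In every tracking game, and for all $\gamma_1,\gamma_2>0$, we have $\det Dg_\Gamma\ne0$ almost everywhere on $\mc S$.
\end{proposition}

\begin{theorem}\label{thm:avoid}
Consider a tracking game and step sizes for which $\Gamma D\omega(K^*)$ has an eigenvalue with negative real part. Then policy-gradient fails to converge from almost every point of $\mc S$.
\end{theorem}

\begin{proof}
If $\Re\lambda<0$ then $|1-\lambda|>1$, so $Dg_\Gamma(K^*)$ has an eigenvalue outside the unit circle. By Proposition~\ref{prop:nonsingular} and Lemma~\ref{lem:null} in Appendix~\ref{app:general}, almost no run converges to $K^*$. By Theorem~\ref{thm:unique}, no run converges to any other point.
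\end{proof}

The hypothesis can hold for all step sizes at once.

\begin{theorem}\label{thm:example}
The game with $\Sigma_0=I$ and
\[
A=\bmat{0&35\\0&1/2},\quad B_1=B_2=\bmat{1\\0},\quad Q_1=Q_2=\bmat{1&32\\32&1025},\quad R_1=R_2=1
\]
has the unique Nash equilibrium $K_1^*=K_2^*=[0,\ 17]$. For every $\gamma_1,\gamma_2>0$, policy-gradient fails to converge from almost every point of $\mc S$.
\end{theorem}

\begin{proof}
This is the tracking game with $\nu=1$, $B=S_i=1$ and $c_i=-17$. To first order,
\[
E_i=[\,Y_i+Y,\ \ \kappa_i+\kappa+\tfrac{17}2Y_{-i}\,].
\]
Put $\Xi=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $M_0=2I+\Xi$ and $\Gamma_0=\diag(\gamma_1,\gamma_2)$. In the coordinates $(Y_1,Y_2,\kappa_1,\kappa_2)$, the matrix of $\Gamma D\omega(K^*)$ is
\[
\mc J=2(\Lambda\otimes\Gamma_0)\bmat{M_0&0\\\frac{17}2\Xi&M_0},\qquad
\Lambda=\frac13\bmat{7&2\\2&4},\qquad \Lambda^{-1}=\frac18\bmat{4&-2\\-2&7}.
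\]
The inverse of the block triangular factor has diagonal blocks $M_0^{-1}=(2I-\Xi)/3$ and lower block $-\frac{17}2M_0^{-1}\Xi M_0^{-1}=\frac{17}{18}(4I-5\Xi)$. Therefore
\[
\tr\mc J^{-1}=\frac12\Big(\frac{11}8\cdot\frac23-\frac14\cdot\frac{34}9\Big)\Big(\frac1{\gamma_1}+\frac1{\gamma_2}\Big)
=-\frac1{72}\Big(\frac1{\gamma_1}+\frac1{\gamma_2}\Big)<0.
\]
So $\mc J^{-1}$, and hence $\mc J$, has an eigenvalue with negative real part. Apply Theorems~\ref{thm:unique} and~\ref{thm:avoid}.
\end{proof}

\begin{remark}
Multiplying $\Sigma_0$ by a constant only rescales the step sizes. Theorem~\ref{thm:example} therefore holds for every isotropic initial covariance, however large.
\end{remark}

\section{Generating Counterexamples with Prescribed Dynamics}
\label{sec:universal}

Let $F$ be a smooth vector field on $\R^n$ with time-one map $\Phi$. Let $\mc N$ be a compact set on which $\Phi$ is defined, with $0\in\inte\mc N$ and $\Phi(\mc N)\subset\inte\mc N$. For an integer $n_1\ge0$, put
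\[
\mc X=\mc N\times(\R/2\pi\mathbb Z)\times[-1,1]^{n_1},\qquad \widehat\Phi(x,\theta,w)=(\Phi(x),\theta,0).
\]
The model map $\widehat\Phi$ advances $x$ along $F$, keeps a phase $\theta$, and collapses all other directions. A \emph{chart} is a diffeomorphism $\Psi$ from a neighborhood of $\mc X$ onto an open subset of a space of dimension $n+1+n_1$. We always write $U=\Psi(\mc X)$.

\begin{theorem}\label{thm:main}
For every such $F$ and $\mc N$, every integer $r\ge1$ and every $\varepsilon>0$, there is a tracking game, with unique Nash equilibrium $K^*$, that has the following properties.
\begin{enumerate}
\item[(a)] For every common step size $\gamma>0$, policy-gradient fails to converge from almost every point of $\mc S$.
\end{enumerate}
There are also $T,\gamma_0>0$, a neighborhood $O$ of $K^*$, and a chart $\Psi$ with $U\subset\mc S\setminus\{K^*\}$ such that, for every $\gamma\in(0,\gamma_0)$, the map $\phi=g_\gamma^{\lfloor T/\gamma\rfloor}$ satisfies:
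\begin{enumerate}
\item[(b)] $\phi(U)\subset\inte U$ and $\|\Psi^{-1}\circ\phi\circ\Psi-\widehat\Phi\|_{C^r(\mc X)}<\varepsilon$.
\item[(c)] The $\phi$-orbit of almost every point of $O$ enters $U$.
\item[(d)] Every run that enters $U$ is bounded and has $\liminf_{k\to\infty}\big\|\frac1k\sum_{j<k}K^{(j)}-K^*\big\|>0$.
\end{enumerate}
Statements (b)--(d) also hold for the gradient flow, with $\phi$ its time-$T$ map and with averages in continuous time. They hold as well in every LQ game with sufficiently close data, where $K^*$ now denotes the equilibrium near the original one.
\end{theorem}

The phase cannot be removed in general. Without it, a hyperbolic zero of $F$ in $\inte\mc N$ would give an isolated fixed point in $U$ of the time-$T$ map. Such a point is a zero of $\omega$, so it would be a second equilibrium.

\subsection{Setup of the construction}

We make the game oscillate at the frequencies $1,\dots,M$ near its equilibrium, and we store $x$ in the amplitudes of these oscillations. The proof passes through several limits. The following property is preserved by each of them. We fix $F$, $\mc N$, $r$ and $\varepsilon$.

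\begin{definition}\label{def:sim}
A smooth map $\phi$, defined on an open set and having a fixed point $\zeta^*$, \emph{simulates} $\Phi$ through the chart $\Psi$ if $\zeta^*\notin U$ and the following hold.
\begin{enumerate}
\item[(S1)] Statement (b) of Theorem~\ref{thm:main} holds for $\phi$.
\item[(S2)] $D\phi(\zeta^*)$ has no eigenvalue on the unit circle and at least one outside it. Every point other than $\zeta^*$ that has a backward orbit converging to $\zeta^*$ has a forward iterate in $\inte U$.
\end{enumerate}
\end{definition}

For $a\in\C^M$, let $\mc R_\theta a=(e^{\ii j\theta}a_j)_{j=1}^M$. Call a vector field $W$ on $\C^M$ \emph{resonant} if it is a polynomial of degree at most two in $(a,\bar a)$, vanishes at $0$, and satisfies $W(\mc R_\theta a)=\mc R_\theta W(a)$. The next two propositions connect $F$ to a resonant field, and a resonant field to a game. Both are proved in Appendix~\ref{app:proofs}.

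\begin{proposition}\label{prop:circuit}
There are $M$ and a resonant field $W$ on $\C^M$ whose time-one map simulates $\Phi$, with fixed point $0$. Solutions starting in $U$ satisfy $|a_1(t)|\ge3/4$ for $0\le t\le1$.
\end{proposition}

\begin{proposition}\label{prop:realize}
For every resonant field $W$ on $\C^M$ there are a finite-dimensional real vector space $\mc V=\C^M\oplus\mc V_s$, a linear map $J$, a nonzero vector $\beta$, a linear form $\ell$ and a quadratic form $q$ on $\mc V$ with the following properties.
\begin{enumerate}
\item[(1)] Both summands are $J$-invariant. On $\C^M$ we have $e^{tJ}=\mc R_t$, and on $\mc V_s$ all eigenvalues of $J$ have negative real part.
\item[(2)] Let $(\beta_j)$ be the component of $\beta$ in $\C^M$. For $a\in\C^M$,
\[
q(a)\ge|a|^2,\qquad \frac{\beta_j}{2\pi}\int_0^{2\pi}e^{-\ii j\theta}(\ell+q)(\mc R_\theta a)\,d\theta=W_j(a).
\]
\item[(3)] For every $\tau\in\R$, the field $J\zeta+(\tau\ell(\zeta)+q(\zeta))\beta$ is a limit of fields $-\omega$ of tracking games, each written in affine coordinates centered at its equilibrium. The convergence is uniform on compact sets, with all derivatives.
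\end{enumerate}
\end{proposition}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are three steps: (i) we recover $W$ by averaging, (ii) we derive an inequality that controls time averages, and (iii) we transfer both to policy-gradient. Take $W$ from Proposition~\ref{prop:circuit}, let $\phi_1$ be its time-one map, and apply Proposition~\ref{prop:realize}.

\paragraph{(i) Averaging.} For a large $T\in2\pi\mathbb N$, let $\phi_2$ be the time-one map of
\begin{equation}\label{eq:fast}
\dot\zeta=TJ\zeta+(\ell+q)(\zeta)\beta.
\end{equation}
Write $\zeta(t)=\mc R_{Tt}a(t)+\zeta_s(t)$ with $\zeta_s\in\mc V_s$. While the solution stays in a fixed bounded set, variation of constants gives $|\zeta_s(t)|\le C(e^{-Tt/C}+1/T)$, with $C$ independent of $T$. By property (2),
\[
\dot a=W(a)+\sum_{j\ne0}e^{\ii jTt}V_j(a)+O(|\zeta_s|),
\]
where the sum is finite and the $V_j$ are polynomials in $(a,\bar a)$. Since $\dot a$ is bounded, integration by parts shows that the oscillating terms have integral $O(1/T)$ over any $[0,t]\subset[0,1]$. The same is true of the last term. By Gronwall's inequality, $a(t)$ stays within $O(1/T)$ of the solution of $\dot a=W(a)$ on $[0,1]$. A continuation argument then justifies the assumed boundedness for large $T$.

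As $\mc R_T=I$, the map $\phi_2$ converges to $(a,\zeta_s)\mapsto(\phi_1(a),0)$, uniformly on compact subsets of the latter's domain. The equations are polynomial in real coordinates, and the same estimates hold when these coordinates range over a small complex neighborhood of a compact set. Cauchy's estimates thus give convergence in $C^r$.

The limit map simulates $\Phi$: we extend the chart by linear coordinates on $\mc V_s$ and count them among the $w$ variables. By Lemma~\ref{lem:open} in Appendix~\ref{app:general}, $\phi_2$ simulates $\Phi$ through this chart for large $T$, with fixed point $0$.

\paragraph{(ii) Time averages.} For solutions of \eqref{eq:fast} starting in $U$, step (i) and the bound $q(a)\ge|a|^2$ give $\int_0^1q(\zeta(t))\,dt\ge9/16-O(1/T)$. Fix $T$ so that this is at least $1/2$ and the conclusion of (i) holds. Choose a linear form $\varpi$ with $\varpi(\beta)=1$, and put $\varpi'=T\varpi\circ J+\ell$. Then $\frac d{dt}\varpi(\zeta)=\varpi'(\zeta)+q(\zeta)$, so
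\begin{equation}\label{eq:average}
\int_0^1\varpi'(\zeta(t))\,dt\le\varpi(\zeta(1))-\varpi(\zeta(0))-\tfrac12\qquad\text{when }\zeta(0)\in U.
\end{equation}

\paragraph{(iii) Passing to policy-gradient.} Take $\tau=1/T$ in property (3). Multiplying the state by $T$ and dividing time by $T$ turns that field into \eqref{eq:fast}. Hence, in affine coordinates centered at the equilibrium, $\phi_2$ is a $C^r$ limit of time-$T$ maps of gradient flows of tracking games.

Apply Lemma~\ref{lem:open} to $\phi_2$, obtaining $O$ and an open neighborhood $\mc U$ of $\phi_2$. Fix a tracking game whose time-$T$ map lies in $\mc U$ and whose rescaled flow satisfies \eqref{eq:average} with $1/3$ in place of $1/2$. By (S2), $\exp(-TD\omega(K^*))$ has an eigenvalue outside the unit circle and none on it. So $D\omega(K^*)$ is invertible and has an eigenvalue with negative real part. Theorem~\ref{thm:avoid} gives (a). The implicit function theorem gives every nearby game an equilibrium near $K^*$.

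Put $L=\lfloor T/\gamma\rfloor$. The map $g_\gamma^L$ is Euler's approximation to the time-$T$ map. As $\gamma\to0$ and the data tend to those of the fixed game, Euler's polygons converge to the solutions of its gradient flow, uniformly on compact sets of initial points whose solutions exist on $[0,T]$. Since $\omega$ is rational, this also holds on complex neighborhoods, so the maps converge in $C^r$. Thus $\phi=g_\gamma^L\in\mc U$ for all small $\gamma$ and all nearby games. This proves (b).

By Lemma~\ref{lem:open}, a $\phi$-orbit starting in $O$ either enters $U$ or converges to $K^*$. In the second case the whole run converges to $K^*$. For small $\gamma$, the rational function $\det Dg_\gamma$ is nonzero at $K^*$, and hence almost everywhere. By (S2) and Lemma~\ref{lem:null}, the second case occurs only on a null set. This proves (c).

Finally, uniform convergence of Euler's polygons shows that the first $L$ iterates $\zeta_k$ of any $\zeta_0\in U$ lie in a fixed bounded set and satisfy
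\[
\frac1L\sum_{k<L}\varpi'(\zeta_k)\le\varpi(\zeta_L)-\varpi(\zeta_0)-\frac14 .
\]
Because $\phi(U)\subset U$, we can sum this inequality over consecutive blocks of length $L$. The terms involving $\varpi$ telescope. Every limit point $\bar\zeta$ of the time averages therefore has $\varpi'(\bar\zeta)\le-1/4$. The value of $\varpi'$ at the equilibrium is zero in the fixed game and close to zero in nearby games, which proves (d). For the gradient flow, use integrals in place of sums, and apply Lemma~\ref{lem:null} to the time-$T$ map.
\end{proof}

\subsection{Cycles and chaos}

In both corollaries, the open set of games contains a tracking game, and hence a game with a unique equilibrium. The first proves that the behavior seen in the simulations of \citet{mazumdar} does occur.

\begin{corollary}\label{cor:cycles}
For every $p\ge1$ there is an open set of two-player LQ games whose gradient flow has $p$ distinct attracting periodic orbits. For all small $\gamma$, the map $g_\gamma$ has $p$ disjoint attracting invariant circles without fixed points. In both cases, almost every initialization near $K^*$ approaches one of these curves, and its time average stays away from $K^*$.
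\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $r=1$, $F(x)=-\sin2\pi x$ and $\mc N=\bigcup_{j=0}^{p-1}[j-\frac18,j+\frac18]$. On each component of $\mc X$, the map $\widehat\Phi$ fixes $\theta$ and strictly contracts $(x,w)$. For small $\varepsilon$, the map $\Psi^{-1}\phi\Psi$ therefore sends $1$-Lipschitz graphs over the circle to such graphs, and it contracts vertical distances to them. By the contraction principle, each component of $U$ contains a circle $\mc C=\phi(\mc C)$ that attracts the component uniformly. Its distance from $\partial U$ is bounded below independently of $\gamma$.

For small $\gamma$, the set $g_\gamma(\mc C)$ lies in the same component. It is mapped onto itself by $\phi$, because $g_\gamma$ commutes with $\phi$. Hence $g_\gamma(\mc C)\subset\mc C$. The same argument applies to the short-time maps of the flow. The field $\omega$ has no zero on the compact set $U$, in the tracking game or in nearby games. So the circles contain no fixed points, and for the flow they are periodic orbits. The last assertion follows from (c) and (d).
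\end{proof}

\begin{corollary}\label{cor:chaos}
There is an open set of two-player LQ games in which, for all small $\gamma$ and almost every $K$ near $K^*$, the run from $K$ remains in a compact subset of $\mc S$ and has a positive Lyapunov exponent:
\[
\liminf_{k\to\infty}\frac1k\log\|Dg_\gamma^k(K)\|\ge\frac{\gamma\log2}T .
\]
\end{corollary}

\begin{proof}
Let $\mc M$ be the three-manifold carrying the suspension flow of the torus automorphism $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. Embed it in $\R^7$ through the origin. Since $\mc M$ is parallelizable, its normal bundle is stably trivial, and since that bundle has rank $4>3$, it is trivial. Let $\mc N$ be a tubular neighborhood, identified with the product of $\mc M$ and a closed four-dimensional ball. On $\mc N$, let $F$ be the product of the suspension field and $\dot y=-y$, and extend it smoothly.

In a suitable metric, $D\widehat\Phi$ expands an invariant line field $E^u$ by the factor $(3+\sqrt5)/2>2$, and it does not expand an invariant complement $E^{cs}$. For small $\varepsilon$, the derivative of $\Psi^{-1}\phi\Psi$ preserves the cones $|v^{cs}|\le|v^u|$ and at least doubles $|v^u|$ inside them. Hence $\|D\phi^k\|\ge2^k/C$ on $U$. As $\phi$ consists of at most $T/\gamma$ steps, the stated bound holds on $U$. Almost every $K\in O$ enters $U$. For almost every $K$, the derivative of $g_\gamma$ is also invertible along the whole run, since preimages of null sets are null (see Lemma~\ref{lem:null}). The bound thus holds for almost every $K\in O$. After entering $U$, the run stays in the compact set $\bigcup_{k\le T/\gamma}g_\gamma^k(U)\subset\mc S$.
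\end{proof}

\section{Discussion}
\label{sec:discussion}

Positive definite costs, a stable open-loop system, an isotropic initial state and a unique equilibrium do not together limit the complexity of policy-gradient in two-player LQ games. The behavior we construct is already present in the gradient flow, so reducing the step size does not remove it. In the game of Theorem~\ref{thm:example}, no constant step sizes restore convergence.

The results have limits. The games of Theorem~\ref{thm:main} have very large dimension and badly conditioned costs, and we give no lower bound on the relative loss in cost along their attractors. That theorem concerns a common step size, whereas Theorem~\ref{thm:example} covers all pairs. The prescribed dynamics persist on open sets of games, which include controllable ones, but we prove global uniqueness only for tracking games and only among stationary linear policies.

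Our results also concern the ordinary gradient. Natural policy-gradient removes the factor $\Lambda$ from the Jacobian in Theorem~\ref{thm:example}, which makes that equilibrium locally stable for small steps. This agrees with the role of the metric identified by \citet{thommes}. It remains open whether natural policy-gradient is also universal, and in what dimension chaos first appears.

\appendix
\section{Proofs of Auxiliary Results}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:nonsingular}}

The function $\det Dg_\Gamma$ is rational. It is enough to show that it is nonzero at one point, which need not lie in $\mc S$. Substitute
\[
Y_i=\eta^{-1}\tilde Y_i,\qquad \tilde Y=\tilde Y_1+\tilde Y_2,\qquad
\Sigma_K=\bmat{\eta^2X&\eta\sigma\\\eta\sigma^T&4/3},\qquad \tilde\kappa=\one+\kappa .
\]
Equations \eqref{eq:lyap}, \eqref{eq:Pi} and \eqref{eq:h} become
\begin{align*}
\eta^2(\Pi_i-S_i)&=\tilde Y_i^T\tilde Y_i+\tilde Y^T\Pi_i\tilde Y,\\
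2\eta\big(h_i-\Pi_i\kappa-(\Pi_i-S_i)\one\big)&=\tilde Y_i^T\kappa_i-\tilde Y_{-i}^Tc_i+\tilde Y^Th_i,\\
2\eta\sigma&=\tilde Y\sigma+\tfrac43\tilde\kappa,\\
\eta^2X&=I+\tilde YX\tilde Y^T+\tilde Y\sigma\tilde\kappa^T+\tilde\kappa\sigma^T\tilde Y^T+\tfrac43\tilde\kappa\tilde\kappa^T .
\end{align*}
Fix scalars with $s_1+s_2=1$. Near $\eta=0$ and $\tilde Y_i=s_iI$, these linear equations have unique solutions, analytic in $(\eta,\tilde Y_1,\tilde Y_2,\kappa_1,\kappa_2)$. At $\eta=0$ and $\tilde Y_i=s_iI$,
\[
\Pi_i=-s_i^2I,\qquad h_i=s_{-i}c_i-s_i\kappa_i,\qquad \sigma=-\tfrac43\tilde\kappa .
\]
The product $E_i\Sigma_K$ is analytic in the same variables. Its first $\nu$ columns are divisible by $\eta$. Its last column is $(\tilde Y_i+\Pi_i\tilde Y)\sigma+\frac43(\kappa_i+h_i)$, which at these values equals
\[
\tfrac43s_{-i}\big(s_{-i}\kappa_i-s_i\kappa_{-i}+c_i-s_i\one\big).
\]
Derivatives with respect to $Y_i$ are $\eta$ times derivatives with respect to $\tilde Y_i$. So only the derivatives of the last columns with respect to $\kappa_1,\kappa_2$ survive as $\eta\to0$, and
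\[
\det Dg_\Gamma\longrightarrow\det\big(I-\tfrac43(\gamma_1s_2^2+\gamma_2s_1^2)G\big).
\]
Since $G\succ0$, this limit is nonzero for large $s_1$. \qed

\subsection{Proof of Proposition~\ref{prop:circuit}}

If $n$ is odd, append a strongly contracting scalar equation on $[-1,1]$, and count its variable among the $w$ coordinates at the end. Next approximate $F$ in $C^r$, on a large ball, by a polynomial field. Both changes cost an arbitrarily small part of $\varepsilon$. We may thus assume that $F$ is a polynomial field in $(x,\bar x)$ on $\C^{n'}$, where $n'=n/2$.

\paragraph{(i) The field.} Choose polynomials $\pi_1,\dots,\pi_{k_*}$ in $(x,\bar x)$ as follows. For $k\le n'$, $\pi_k=x_k$. For $k>n'$, $\pi_k$ is a complex linear combination of $1$ and of $\pi_l,\bar\pi_l,\pi_l^2$ with $l<k$. For every $l\le n'$ there is an index $k(l)>n'$ with $\pi_{k(l)}=x_l+F_l(x)$. Such a list exists because every product is a difference of two squares.

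Put $M=3\cdot10^{k_*}$. Call the indices $10^k$ and $2\cdot10^k$, for $1\le k\le k_*$, \emph{registers}. Call all other indices in $\{1,\dots,M\}$ \emph{references}. Write $a_{-j}=\bar a_j$, and define homogeneous quadratic polynomials $N_j$, for $j\ge3$, by these rules.
\begin{itemize}
\item For a reference $j$, let $N_j=a_1a_{j-1}$ if $j-1$ is a reference, and $N_j=a_2a_{j-2}$ otherwise. Both factors are references, since registers are multiples of ten.
\item For $j=2\cdot10^k$, let $N_j=a_{10^k}^2$.
\item For $j=10^k$ with $k>n'$, take the linear combination defining $\pi_k$. Replace $1$ by $a_1a_{j-1}$. Replace $\pi_l$, $\bar\pi_l$ and $\pi_l^2$ by $a_pa_{j-p}$ with $p=10^l$, $-10^l$ and $2\cdot10^l$, respectively.
\item For $j=10^l$ with $l\le n'$, let $N_j=a_pa_{j-p}$ with $p=10^{k(l)}$.
\end{itemize}
In the last two rules $|j-p|$ is a reference, because it either has two nonzero decimal digits or has last nonzero digit $8$ or $9$.

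Call $(a_1,a_2)$ the \emph{clock}, $d=(a_{10^l})_{l\le n'}$ the \emph{data}, and the remaining coordinates \emph{gates}. Order the gates by listing first the references and then the registers, each in increasing order. For a gate $j$, the polynomial $N_j$ involves only the clock, the data and earlier gates. For small $\delta>0$, define $W$ by
\begin{gather*}
\delta\dot a_1=a_1-\bar a_1a_2,\qquad \delta\dot a_2=3(a_1^2-a_2),\\
\delta\dot a_j=N_j(a)-a_j\quad\text{(gates)},\qquad \dot a_j=N_j(a)-a_j\quad\text{(data)}.
\end{gather*}
The indices of each monomial in the $j$th equation sum to $j$, so $W$ is resonant. Constants below are independent of $\delta$.

\paragraph{(ii) Coordinates and estimates.} Write $a_1=\rho e^{\ii\theta}$ with $\rho>0$, and $a_2=(\sigma+\ii\psi)e^{2\ii\theta}$. Then
\begin{equation}\label{eq:clock}
\delta\dot\rho=\rho(1-\sigma),\quad \delta\dot\sigma=3(\rho^2-\sigma)-2\psi^2,\quad
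\delta\dot\psi=(2\sigma-3)\psi,\quad \delta\dot\theta=-\psi .
\end{equation}
In the time $t/\delta$, the linearization of the first three equations at $(1,1,0)$ has the blocks $\left[\begin{smallmatrix}0&-1\\6&-3\end{smallmatrix}\right]$ and $-1$. This point is therefore exponentially stable.

Let $a^0(\theta,d)$ be the point with clock $(e^{\ii\theta},e^{2\ii\theta})$, data $d$, and gates obtained by solving $a_j=N_j(a)$ in order. Define $x$ by $d_l=x_le^{\ii10^l\theta}$. By induction, $e^{-\ii j\theta}a^0_j$ equals $1$ for a reference, $\pi_k(x)$ for $j=10^k$, and $\pi_k(x)^2$ for $j=2\cdot10^k$. Consequently
\begin{equation}\label{eq:slow}
N_{10^l}(a^0(\theta,d))-d_l=F_l(x)e^{\ii10^l\theta}\qquad(l\le n').
\end{equation}
Let $v$ be the real vector made of $v_{\rm cl}=(\rho-1,\sigma-1,\psi)$ and the gate errors $v_j=a_j-a_j^0(\theta,d)$. Then $(x,\theta,v)$ are analytic coordinates on $\{a_1\ne0\}$.

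Consider a solution for $t\ge0$, for as long as it stays in a fixed bounded set. Suppose that $|v_{\rm cl}(0)|$ is below a small fixed threshold. Then $|v_{\rm cl}(t)|\le C|v_{\rm cl}(0)|e^{-t/(C\delta)}$. Since $\delta\dot\theta=-\psi$ and $\dot d=O(1)$, every gate satisfies
\[
\delta\dot v_j=-v_j+O\Big(\delta+|v_{\rm cl}|+\sum_{p\text{ before }j}|v_p|\Big).
\]
Induction over the gates, and integration of the equation for $\theta$, give
\begin{equation}\label{eq:slaving}
|v(t)|\le C\big(|v(0)|e^{-t/(C\delta)}+\delta\big),\qquad |\theta(t)-\theta(0)|\le C|v(0)|.
\end{equation}

\paragraph{(iii) Property (S1).} Define the chart by $v=\sqrt\delta\,w$. For initial points in $\mc X$, \eqref{eq:slaving} gives $v(t)=O(\sqrt\delta)$ and $\theta(t)=\theta(0)+O(\sqrt\delta)$. Thus
\[
\dot d_l=N_{10^l}(a^0(\theta(0),d))-d_l+O(\sqrt\delta).
\]
By \eqref{eq:slow} and Gronwall's inequality, $x(t)$ stays within $O(\sqrt\delta)$ of the solution of $\dot x=F(x)$ on $[0,1]$. By continuation, this also justifies boundedness. Moreover, \eqref{eq:slaving} gives $w(1)=O(\sqrt\delta)$. In the chart, the time-one map is therefore $\widehat\Phi+O(\sqrt\delta)$.

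The equations for $(d,\theta,v)$ are polynomial in $\cos\theta$, $\sin\theta$ and the real coordinates of $d$ and $v$. The estimates above remain valid on a fixed small complex neighborhood of $\mc X$. By Cauchy's estimates, the error is $O(\sqrt\delta)$ in $C^r$. As $\widehat\Phi(\mc X)\subset\inte\mc X$, this proves (S1) for small $\delta$. Also $|a_1(t)|=1+O(\sqrt\delta)\ge3/4$, and in particular $0\notin U$.

\paragraph{(iv) Property (S2).} The linearization of $W$ at $0$ expands the $a_1$-plane and contracts all other coordinates. Consider a nonzero solution tending to $0$ as $t\to-\infty$. It has $a_1\ne0$, because $0$ is a sink within the invariant subspace $\{a_1=0\}$.

The unstable manifold of the clock is obtained by rotating its unstable orbit in the real half-plane $a_1>0$. Along that orbit $\psi=0$, and by \eqref{eq:clock},
\[
\delta\frac d{dt}\Big(\frac{\rho^2}2-\log\rho+\frac{(\sigma-1)^2}6\Big)=-(\sigma-1)^2 .
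\]
LaSalle's principle gives $(\rho,\sigma)\to(1,1)$. After a time shift, $(\rho,\sigma)$ is thus a fixed function of $t/\delta$, with $|v_{\rm cl}(0)|$ below the threshold and $|a_1|+|a_2|\le C\min(1,e^{t/\delta})$.

Each gate satisfies $a_j(t)=\delta^{-1}\int_{-\infty}^te^{-(t-s)/\delta}N_j(a(s))\,ds$. By induction, all references are bounded by $C\min(1,e^{t/\delta})$, and all registers are bounded by $C$ up to the first time that $|d|=1$. The input to each data equation has a reference, or its conjugate, as a factor. Up to that time, then,
\[
|d(t)|\le C\int_{-\infty}^t\min(1,e^{s/\delta})\,ds\le C(\delta+\max(t,0)).
\]
For small $\delta$, the solution is therefore uniformly bounded up to time $t=\sqrt\delta$, and at that time $x=O(\sqrt\delta)$. By \eqref{eq:slaving}, $w=O(\sqrt\delta)$ at the same time. Since $0\in\inte\mc N$, the solution is then in $\inte U$.

To pass from the flow to its time-one map, we need a visit to $\inte U$ at a time in any prescribed class modulo $1$. We arrange this as follows. Choose a point $x^0$ whose whole forward $F$-orbit lies in $\inte\mc N$, and carry out steps (i)--(iv) in coordinates centered at $x^0$. The estimates of (iii), applied from time $\sqrt\delta$, then give $x(t)\in\inte\mc N$ throughout $[\sqrt\delta,\sqrt\delta+1]$, and \eqref{eq:slaving} gives $w(t)=O(\sqrt\delta)$ there. The solution lies in $\inte U$ on this whole interval, which proves (S2).

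It remains to find $x^0$. The set $\mc A=\bigcap_{k\ge0}\Phi^k(\mc N)$ is nonempty and compact, and it lies in $\inte\mc N$. It is the largest subset of $\mc N$ that $\Phi$ maps onto itself. For small $|t|$, its image under the time-$t$ map of $F$ is another such subset, and so is contained in $\mc A$. Thus $\mc A$ is invariant under the flow, and any $x^0\in\mc A$ will do. \qed

\subsection{Proof of Proposition~\ref{prop:realize}}

\paragraph{(i) A limit of tracking games.} Take $\nu=4M+1$, and index the coordinates of $\R^\nu$ by $p=-2M,\dots,2M$. Let $e_0$ be the basis vector with index $0$. The matrix $\Lambda$ has the eigenvalue $\mu=4(\nu+1)/3>M$ on $b$, and the eigenvalue $1$ on the orthogonal complement of $b$. Put $\lambda_p=\mu^{p-1/2}$ for $p\in\mathbb Z$, and choose $B$ so that $G=\diag(\lambda_p)_{|p|\le2M}$.

Let $c\in\R^\nu$, and let $S\succeq0$ satisfy $Se_0=0$. For $\eta>0$, consider the tracking game with
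\[
S_1=\eta I,\qquad S_2=\eta S+\eta^3I,\qquad c_1=2\eta^{-2}e_0,\qquad c_2=2\eta^2c .
\]
Define coordinates $\hat Z_i=[\hat Y_i,\hat\kappa_i]$ as follows. Put $Z_1=\eta\hat Z_1$. Let row $0$ of $Z_2$ be $\eta^3$ times row $0$ of $\hat Z_2$, and let each other row be $\eta^2$ times the corresponding row of $\hat Z_2$. After this substitution, $\Pi_i$, $h_i$ and $\Sigma_K$ are analytic in $(\eta,\hat Z_1,\hat Z_2)$ near $\eta=0$. On compact sets, \eqref{eq:lyap}, \eqref{eq:Pi} and \eqref{eq:h} give $\Sigma_K=\Lambda+O(\eta)$ and
\begin{align*}
\Pi_1&=S_1+O(\eta^2),& h_1&=-\eta\hat Y_2^Te_0+O(\eta^2),\\
\Pi_2&=S_2+\eta^3\hat Y_1^TS\hat Y_1+O(\eta^4),& h_2&=\eta S\kappa+\eta^3\hat Y_1^T\big(S\hat Y_1\one+\tfrac12S\hat\kappa_1-c\big)+O(\eta^4).
\end{align*}
For the last formula, first obtain $h_2=\eta^2S\hat\kappa_1+O(\eta^3)$ and then insert this in the term $Y^Th_2$. Since $\hat Y_1\one+\frac12\hat\kappa_1=\hat Z_1b$, we get
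\begin{align*}
E_1&=\eta\big(\hat Z_1-[0,\ \hat Y_2^Te_0]\big)+O(\eta^2),\\
E_2&=Z_2+\eta S(Z_1+Z_2)+\eta^3[0,\ \hat Y_1^T(S\hat Z_1b-c)]+O(\eta^4).
\end{align*}
Recall that $G$ is diagonal and $e_0^TS=0$. As $\eta\to0$, the field $-\omega$ thus converges, with all derivatives on compact sets, to the following system, from which we drop the hats:
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot Z_1&=-G\big(Z_1-[0,\ Y_2^Te_0]\big)\Lambda,\\
\dot Z_2&=-G\big(Z_2+SZ_1-[0,\ ue_0]\big)\Lambda,\qquad u=(Y_1e_0)^T(c-SZ_1b).
\end{aligned}
\end{equation}
Let $\zeta=(Z_1,Z_2)$, and let $\beta$ be the vector multiplying the scalar $u$. If $c=c^0+\tau c^1$, then \eqref{eq:limit} has the form in property (3). Here $J$ is its linear part at $\tau=0$, and
\[
\ell(\zeta)=(Y_1e_0)^Tc^1,\qquad q(\zeta)=-(Y_1e_0)^TSZ_1b .
\]
It remains to choose $c^0$, $c^1$ and $S$.

\paragraph{(ii) The feedback loop.} Put $b_\perp=(-\one^T,2\nu)^T$ and $\vartheta=1/(2|b|^2)$. Then $b_\perp$ is orthogonal to $b$, and $\vartheta(b+b_\perp)$ is the last basis vector of $\R^{\nu+1}$. Write row $p$ of $Z_1$ as $\vartheta(\xi_p^+b+\xi_p^-b_\perp)^T$ plus a remainder orthogonal to $b$ and $b_\perp$. Decompose row $0$ of $Z_2$ in the same way, with coefficients $\xi_*^\pm$. We write $\xi^\pm\in\R^\nu$ for the vectors $(\xi_p^\pm)_p$.

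The remainders obey autonomous, exponentially stable linear equations. The other rows of $Z_2$ affect no other variable, and their own linear parts are stable. So $J$ is block triangular, and all of its eigenvalues outside the open left half-plane come from the block of the $\xi$ variables. When the remainders vanish, we have $Y_1=y\one^T$, $Y_2^Te_0=y_*\one$ and $Z_1b=\xi^+/2$, where
\[
y=\vartheta(\xi^+-\xi^-),\qquad y_*=\vartheta(\xi_*^+-\xi_*^-).
\]
The equations are then
\begin{equation}\label{eq:core}
\begin{aligned}
\dot\xi_p^+&=-\mu\lambda_p(\xi_p^+-y_*),&\dot\xi_p^-&=-\lambda_p(\xi_p^--y_*),\\
\dot\xi_*^+&=-\mu\lambda_0(\xi_*^+-u),&\dot\xi_*^-&=-\lambda_0(\xi_*^--u),
\end{aligned}
\qquad u=y^T\big(c-\tfrac12S\xi^+\big).
\end{equation}
The transfer function from $y_*$ to $y_p$ is
\[
H_p(s)=\frac{\vartheta(\mu-1)\lambda_p\,s}{(s+\lambda_p)(s+\lambda_{p+1})},
\]
and that from $u$ to $y_*$ is $H_0$. The linearization of \eqref{eq:core} is a rank-one perturbation of the system with $u=0$. Its characteristic polynomial at $c=c^0$ is therefore
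\begin{equation}\label{eq:char}
\Big(1-H_0\sum_pc_p^0H_p\Big)\,(s+\lambda_0)(s+\lambda_1)\prod_{|p|\le2M}(s+\lambda_p)(s+\lambda_{p+1}).
\end{equation}

\paragraph{(iii) Placing the eigenvalues.} Let
\[
\Delta(s)=(s+\lambda_0)(s+\lambda_1)\prod_{p=-2M}^{2M+1}(s+\lambda_p).
\]
Since $\lambda_{1-p}=1/\lambda_p$, we have $\Delta=s^{4M+4}+\alpha s^{4M+3}+\dots+\alpha s+1$ with $\alpha\ge4M+4$. The $4M+1$ functions $H_p$ are linearly independent, as one sees from the largest pole in a nontrivial combination. As $c^0$ varies, $\Delta H_0\sum_pc_p^0H_p$ therefore ranges over all polynomials of the form $s^2P(s)$ with $\deg P\le4M$. So we can achieve
\[
1-H_0\sum_pc_p^0H_p=\chi/\Delta
\]
for any real polynomial $\chi$ of degree $4M+4$ that has the same two highest and two lowest coefficients as $\Delta$. Take
\[
\chi(s)=(s+1)^{2M}(s^2+\alpha_1s+\iota)(s^2+\alpha_2s+2)\prod_{j=1}^M(s^2+j^2),\qquad \iota=\frac1{2(M!)^2}.
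\]
This polynomial is monic and has $\chi(0)=1$. The two remaining conditions are
\[
\alpha_1+\alpha_2=\alpha-2M=\alpha_1/\iota+\alpha_2/2 .
\]
They have a positive solution, because $1/\iota>1>1/2$ and $\alpha>2M$. Fix the resulting $c^0$. By \eqref{eq:char}, $J$ has the simple eigenvalues $\pm\ii,\dots,\pm\ii M$, and all its other eigenvalues have negative real part.

An eigenvector $\zeta_j$ for $\ii j$ has vanishing remainders. It has $y_*\ne0$, since otherwise the linearized equations force all its components to vanish. Normalize it by $y_*=1$, and identify $a\in\C^M$ with $2\Re\sum_ja_j\zeta_j$. Taking $\mc V_s$ to be the stable subspace proves (1).

With this normalization, $\beta_j$ is the residue at $\ii j$ of the $y_*$-component of $(sI-J)^{-1}\beta$. That component is the closed-loop transfer function $H_0\Delta/\chi$. Hence $\beta_j\ne0$, and $\beta_j$ does not depend on $c^1$ or $S$.

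\paragraph{(iv) Choosing the forms.} On $\C^M$, whatever $c^1$ and $S$ are,
\[
\xi_p^+=2\Re\sum_j\frac{\lambda_p}{\ii j/\mu+\lambda_p}\,a_j,\qquad
\xi_p^-=2\Re\sum_j\frac{\lambda_p}{\ii j+\lambda_p}\,a_j .
\]
Consider the linear map $l\mapsto(l^T\xi^+,l^T\xi^-)$ from $\{l\in\R^\nu:l_0=0\}$ to pairs of real linear forms on $\C^M$. Both spaces have dimension $4M$. If $l$ is in the kernel, then $\sum_{p\ne0}l_p\lambda_p/(s+\lambda_p)$ vanishes at the points $\pm\ii j$ and $\pm\ii j/\mu$, for $1\le j\le M$. These $4M$ points are distinct because $\mu>M$. The numerator has degree less than $4M$, so $l=0$. The map is thus bijective.

It follows that $(l^Ty,l^T\xi^+)$ can be any pair of real linear forms on $\C^M$. In particular, $\ell=y^Tc^1$ can be any linear form there. Every quadratic form is a sum of products of two linear forms. Taking $S$ to be a sum of matrices $ll^T$ with $l_0=0$, we can therefore make $q=-\frac12y^TS\xi^+$ any quadratic form on $\C^M$, while keeping $S\succeq0$ and $Se_0=0$. Choose them so that
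\[
\ell(a)+q(a)=2\Re\sum_{j=1}^M\frac{W_j(a)}{\beta_j}+C|a|^2,
\]
with $C$ large enough that $q(a)\ge|a|^2$. Since $W_j(\mc R_\theta a)=e^{\ii j\theta}W_j(a)$, the $j$th Fourier coefficient of $\theta\mapsto(\ell+q)(\mc R_\theta a)$ is $W_j(a)/\beta_j$. This proves (2). \qed

\section{Additional Results from Dynamical Systems}
\label{app:general}

Both lemmas use standard cone arguments. We include proofs because our maps need not be invertible. For versions of the first, see \citet{lee} and \citet{musat}.

\begin{lemma}\label{lem:null}
Let $g$ be a $C^1$ map from an open subset of a Euclidean space into that space, with $\det Dg\ne0$ almost everywhere. Then preimages of null sets under $g$ are null. If $Dg$ has an eigenvalue outside the unit circle at a fixed point $\zeta^*$, then the points whose orbits converge to $\zeta^*$ form a null set.
\end{lemma}

\begin{proof}
The set where $\det Dg\ne0$ is covered by countably many open sets on which $g$ is a diffeomorphism. This gives the first claim.

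Split the space as $E^u\oplus E^{cs}$, according to whether the eigenvalues of $Dg(\zeta^*)$ have modulus greater than one. Choose adapted norms and a small compact convex neighborhood $O$ of $\zeta^*$. If the difference of two points of $O$ satisfies $|\Delta_u|\ge|\Delta_{cs}|$, then so does the difference of their images, and $|\Delta_u|$ grows by a fixed factor greater than one. Hence the compact set of points whose orbits never leave $O$ meets each translate of $E^u$ at most once. It is null by Fubini's theorem. Every point whose orbit converges to $\zeta^*$ lies in an iterated preimage of this set.
\end{proof}

\begin{lemma}\label{lem:open}
Suppose that $\phi$ simulates $\Phi$ through $\Psi$, with fixed point $\zeta^*$. There are a neighborhood $O$ of $\zeta^*$ and a neighborhood $\mc U$ of $\phi$, for $C^r$ convergence on compact subsets of its domain, with the following property. Every $\tilde\phi\in\mc U$ has exactly one fixed point $\tilde\zeta$ in $O$, and it simulates $\Phi$ through $\Psi$ with that fixed point. Every $\tilde\phi$-orbit starting in $O$ either converges to $\tilde\zeta$ or enters $\inte U$.
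\end{lemma}

\begin{proof}
Property (S1) is open. The fixed point and the spectral condition in (S2) persist by the implicit function theorem. Split the space into the unstable and stable subspaces of $D\phi(\zeta^*)$, with adapted norms. There are $\lambda>1$ and a compact convex neighborhood $O_1$ of $\zeta^*$, disjoint from $U$, such that the following holds for all $\tilde\phi$ near $\phi$. If two points of $O_1$ have difference $(\Delta_u,\Delta_s)$, and their images have difference $(\Delta_u',\Delta_s')$, then
\[
|\Delta_s'|\le\lambda^{-1}\max(|\Delta_u|,|\Delta_s|),\qquad
|\Delta_u|\ge|\Delta_s|\ \Longrightarrow\ |\Delta_u'|\ge\lambda|\Delta_u| .
\]
Comparing an orbit with $\tilde\zeta$ shows that any forward or backward orbit contained in $O_1$ converges to $\tilde\zeta$. It also shows that any two-sided orbit contained in $O_1$ is constant and equal to $\tilde\zeta$.

We claim that there are $k_0$ and $\mc U$ such that, for $\tilde\phi\in\mc U$, every orbit that spends $k_0$ consecutive steps in $O_1$ and then leaves $O_1$ later enters $\inte U$. Suppose not. Then there are maps $\phi_k\to\phi$ and points $y_k\in O_1$ such that $y_k$ has $k$ successive predecessors in $O_1$, $\phi_k(y_k)\notin O_1$, and no $\phi_k$-iterate of $y_k$ lies in $\inte U$. By a diagonal argument, a subsequence of $y_k$ converges to a point $y$ that has an infinite backward $\phi$-orbit in $O_1$ and satisfies $\phi(y)\notin\inte O_1$. That backward orbit converges to $\zeta^*$, and $y\ne\zeta^*$. By (S2), $\phi^j(y)\in\inte U$ for some $j$. Then $\phi_k^j(y_k)\in\inte U$ for large $k$ in the subsequence, a contradiction.

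A nonconstant $\tilde\phi$-orbit that converges to $\tilde\zeta$ in backward time must have a first exit from $O_1$. By the claim it enters $\inte U$, and by (S1) it stays there. This gives (S2) for $\tilde\phi$. Finally, shrink $\mc U$ and choose $O\subset O_1$ so that $\tilde\zeta\in O$ and the first $k_0$ iterates of $O$ lie in $O_1$, for all $\tilde\phi\in\mc U$. An orbit starting in $O$ then either remains in $O_1$ and converges to $\tilde\zeta$, or leaves $O_1$ and enters $\inte U$.
\end{proof}

\end{document}
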